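# The Minimax Cost of an Unknown Mean in Covariance Estimation for Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for covariance estimation from discretely observed functional data usually contain a term for the estimated mean. We determine how large this term has to be. If the sampling locations of a subject are independent, an unknown mean costs nothing, however rough it is. If they are dependent with an unknown law, a cost appears. Let $n$ curves on $[0,1]^d$ be sparsely observed at $m$ locations each, with smoothness $\alpha$ for the mean, $s$ for the covariance, and $\gamma$ for the joint density of two locations. The pointwise minimax rate is
$$(nm^2)^{-\frac{s}{2s+2d}}+\big(n^{3\alpha+2\gamma}m^{4\alpha+3\gamma}\big)^{-\frac{1}{d+2(\alpha+\gamma)(1+d/s)}},$$
up to constants for $\gamma>0$ and up to a logarithmic factor for $\gamma=0$. For fixed $m$, $\gamma=0$ and $s\to\infty$, the second term is the cube of the mean estimation rate, rather than its square. Under $L^2$ loss, for fixed $m$ and $s>d/2$, we find exactly when the mean is free, and show that the same rate is minimax if $\gamma\ge\alpha/2$.

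## 1. Introduction

Functional data analysis (FDA) treats each subject as a random function. Most of its procedures, from principal components to regression, start from an estimate of the covariance function. The covariance is defined through deviations from the mean, which is itself unknown. This paper asks what that ignorance costs.

Formally, let $X$ be a process on $T=[0,1]^d$ with mean $\mu_0$ and covariance $C_0$. Independent copies $X_1,\dots,X_n$ are observed as
$$Y_{ij}=X_i(t_{ij})+\epsilon_{ij},\qquad 1\le j\le m_i,\quad 1\le i\le n, \tag{1.1}$$where $m_i\ge2$ and the errors are i.i.d. with mean zero and variance $\sigma_0^2$. The curves, the errors and the vectors of visits $\mathbf t_i=(t_{ij})_j$ are mutually independent. The visits *within* $\mathbf t_i$ may be dependent. This happens when one visit is scheduled in relation to another, or when some coordinates of $t$ are time-varying covariates.

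**Existing works.** The classical smoothing theory [6, 16, 17] assumes a mean smooth enough for its effect to be negligible. The minimax theories of Cai and Yuan [2] and of Yan and Yao [15] take the mean to be zero. Berger and Holzmann [1, Remark 6] observe that the mean cancels on a common grid, and point out that its precise effect under random designs had not been studied.

Gupta and Sriperumbudur [4] give the mean and the covariance separate source conditions. They center the data with an estimate $\hat\mu$, and their covariance bound contains $\|\hat\mu-\mu_0\|^2$. They also give a lower bound of this squared form, whose proof takes the mean to be as smooth as the covariance. Chang and Hu [3], working with manifold-valued curves, handle a rough mean by correcting the centering error at one of the two visits.

The analogous question for a variance function in regression was answered by Wang, Brown, Cai and Levine [14] for fixed designs, and by Shen, Gao, Witten and Han [11] for random designs. Related functionals are studied in [5, 9, 10]. In those problems the nuisance functions are evaluated at a single point. In (1.1) the mean is evaluated at two different points, linked only through the design, and this leads to different rates.

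### 1.1. Contributions

*(i)* For independent visits, the term $\|\hat\mu-\mu_0\|^2$ can be removed from the bound of [4], with no smoothness assumption on the mean (Theorem 2.1). This part is elementary.

*(ii)* For dependent visits, we determine the pointwise minimax rate as a function of $(n,m,d,\alpha,\gamma,s)$ (Corollary 3.3 and Theorem 3.5). This is our main result. The estimator does not know the design law. The lower bound holds with Gaussian curves, Gaussian errors and exactly uniform marginals.

*(iii)* We give a necessary and sufficient condition for the known-mean rate to be attainable (Corollary 3.6).

*(iv)* The lower bound uses a new construction, in which the mean and the design imitate a covariance through a telescoping sum over about $\log n$ scales.

Several ingredients are borrowed. Double cross-fitting with undersmoothing is due to Newey and Robins [8], and unequal tuning of the two nuisance estimates is studied in [7]. Matching Gaussian moments with bounded variables is used in [14]. Splitting a mixture into clusters of nearby design points is used in [10, 11].

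### 1.2. Organization

Section 2 treats independent sampling and Section 3 dependent sampling. Section 4 contains the proofs. Supporting lemmas are in Appendices A–C.

### 1.3. Definitions and Notation

For $\alpha>0$, $\|\cdot\|_{C^\alpha}$ is the Hölder norm involving derivatives up to order $\lceil\alpha\rceil-1$. We write $\|\cdot\|_{C^0}$ for the supremum norm on bounded measurable functions, and $H^s$ for the $L^2$-Sobolev space. Constants in $\lesssim$ and $\asymp$ may depend on the dimension and the model class, but not on $n$ or the sampling frequencies. In statements made for fixed $m$, they may depend on $m$.

We set $m^{\underline2}=m(m-1)$, and $\mathrm{He}_r$ is the $r$th probabilists' Hermite polynomial. The squared Hellinger distance is $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products, and $\mathrm{TV}\le\mathsf H$ [12, Section 2.4]. A constant $L\ge24$ is fixed throughout.

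## 2. Covariance Estimation under Independent Sampling

In this section all $t_{ij}$ are i.i.d. uniform, as in [4]. Let $(\tau_p,\psi_p)$ be the eigenpairs of a bounded continuous kernel on $T$, and let $\Lambda_2$ have eigenpairs $(\tau_p\tau_q,\psi_p\otimes\psi_q)$. Let $g_\lambda$ be a regularization family with qualification $\nu$:
$$|\sigma g_\lambda(\sigma)|\lesssim1,\qquad |g_\lambda(\sigma)|\lesssim\lambda^{-1},\qquad |1-\sigma g_\lambda(\sigma)|\,\sigma^\nu\lesssim\lambda^\nu .$$
For weights $a_i\ge0$ with $\sum_i a_i=1$, define
$$\hat M_{pq}=\sum_i\frac{a_i}{m_i^{\underline2}}\sum_{j\ne k}Y_{ij}Y_{ik}\psi_p(t_{ij})\psi_q(t_{ik}),\qquad \hat\mu_p=\sum_i\frac{a_i}{m_i}\sum_jY_{ij}\psi_p(t_{ij}),$$
$$\hat C_\lambda=\sum_{p,q}\Phi_{pq}\,(\hat M_{pq}-\hat\mu_p\hat\mu_q)\,\psi_p\otimes\psi_q,\qquad \Phi_{pq}=\tau_p\tau_q\,g_\lambda(\tau_p\tau_q).$$

**Assumption 1.** $\sup_t\mathbb EX^4(t)\le L$ and $\sigma_0^2\le L$.

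**Assumption 2.** $\tau_p\lesssim p^{-b}$ for some $b>1$, and $C_0=\Lambda_2^{\alpha_1}F$ with $\alpha_1>0$ and $\|F\|_{L^2}\le L$.

The following result is proved in Section 4.1.

**Theorem 2.1.** *Suppose Assumptions 1 and 2 hold, $0<\lambda\le1/2$, and*
$$W:=\sum_ia_i^2\Big(1+\frac{\lambda^{-1/b}}{m_i}+\frac{\lambda^{-1/b}\log(1/\lambda)}{m_i^2}\Big)\le1 .$$
*Then $\mathbb E\|\hat C_\lambda-C_0\|_{L^2}\lesssim\lambda^{\min(\alpha_1,\nu)}+\sqrt W$.*

**Remark 2.2.** This is the covariance bound of [4] without the term $\|\hat\mu-\mu_0\|^2$. The same filter acts on the second moment and on the product of means, so the approximation errors due to $\mu_0$ cancel. A lower bound by the squared mean rate therefore cannot extend to means much rougher than the covariance.

## 3. Covariance Estimation under Dependent Sampling

Now let $m_i=m$, and let the $\mathbf t_i$ be i.i.d. with an unknown exchangeable law. Write $\pi$ for the density of $(t_{i1},t_{i2})$ and $f$ for the density of $t_{i1}$. We split the subjects into three parts $\mathcal S_0,\mathcal S_1,\mathcal S_2$. In the upper bounds we let $n$ denote the size of each part, which affects only constants.

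For dyadic $\ell$, let $P_\ell$ be the orthogonal projection of $L^2(T)$ onto piecewise polynomials of degree at most $k_0$ on the dyadic cubes of side $\ell$. Take $k_0=0$ if $\alpha\le1$ and $\gamma=0$, and $k_0=\lceil s\rceil+2\lceil\alpha\rceil+\lceil\gamma\rceil$ otherwise. The kernel $P_\ell(t,t')$ is $O(\ell^{-d})$ and vanishes unless $t$ and $t'$ share a cube. For $a=1,2$, put
$$\hat f_a(t)=\frac1{nm}\sum_{i\in\mathcal S_a}\sum_jP_{\ell_a}(t,t_{ij}),\qquad \hat y_a(t)=\frac1{nm}\sum_{i\in\mathcal S_a}\sum_jP_{\ell_a}(t,t_{ij})Y_{ij}.$$
For $i\in\mathcal S_0$, define the weighted residuals $R^{(a)}_{ij}=\hat f_a(t_{ij})Y_{ij}-\hat y_a(t_{ij})$.

Let $B=Q\times Q'$ be a product of dyadic cubes of side $h$. Let $\varphi_B$ be the vector of monomials of degree at most $\lceil s\rceil$ in the coordinates of $B$ rescaled to $[0,1]^{2d}$, extended by zero outside $B$. Define
$$\hat G=\frac1{nm^{\underline2}h^{2d}}\sum_{i\in\mathcal S_0}\sum_{j\ne k}(\varphi_B\varphi_B^\top)(t_{ij},t_{ik})\,\hat f_1(t_{ij})\hat f_2(t_{ik}),$$
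$$\hat O=\frac1{nm^{\underline2}h^{2d}}\sum_{i\in\mathcal S_0}\sum_{j\ne k}\varphi_B(t_{ij},t_{ik})\,R^{(1)}_{ij}R^{(2)}_{ik}.$$
On $B$, the estimator $\hat C$ is $\varphi_B^\top\hat G^{+}\hat O$ clipped to $[-L,L]$, where $\hat G^+$ is the pseudo-inverse.

**Assumption 3.** $\|\mu_0\|_{C^\alpha}\le L$, where $\alpha>0$.

**Assumption 4.** The joint density of any four or fewer visits of a subject is at most $L$. Moreover, $\pi\ge1/L$ and $\|\pi\|_{C^\gamma}\le L$, where $\gamma\ge0$, and $\|f\|_{C^{(\alpha-1)_+}}\le L$.

**Remark 3.1.** For $\gamma=0$, the pair density need not be continuous. The condition on $f$ holds for uniform marginals. It is automatic, up to the value of the constant, when $\alpha\le\gamma+1$.

Fix $s>0$. Let $\mathcal P_{\rm pt}$ consist of the models satisfying Assumptions 1, 3 and 4 with $\|C_0\|_{C^s}\le L$. Define $\mathcal P_{\rm int}$ in the same way with $\|C_0\|_{H^s}\le L$. The two risks are
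$$\mathcal R_{\rm pt}(\hat C)^2=\sup_{\mathcal P_{\rm pt}}\sup_{z\in T^2}\mathbb E|\hat C(z)-C_0(z)|^2,\qquad \mathcal R_{\rm int}(\hat C)^2=\sup_{\mathcal P_{\rm int}}\mathbb E\|\hat C-C_0\|_{L^2}^2 .$$
Their infima over all estimators are $\mathcal R^*_{\rm pt}$ and $\mathcal R^*_{\rm int}$. The next three results are proved in Sections 4.2 and 4.3.

**Theorem 3.2.** *Let $mh^d\le1$ and $\ell_1,\ell_2\le\min(h,c)$ for a small constant $c$. Put $V_a=1+(nm\ell_a^d)^{-1}$. Then*
$$\mathcal R_{\rm pt}(\hat C)+\mathcal R_{\rm int}(\hat C)\lesssim h^s+\ell_1^{\alpha+\gamma}\ell_2^{\alpha}+\Big(\frac{V_1V_2}{nm^2h^{2d}}\Big)^{1/2}.$$

To optimize this bound, define
$$\rho_0=(nm^2)^{-\frac s{2s+2d}},\qquad \rho_1=\big(n^{3\alpha+2\gamma}m^{4\alpha+3\gamma}\big)^{-\frac1{d+2(\alpha+\gamma)(1+d/s)}},\qquad \rho=\max(\rho_0,\rho_1),$$
and $V=nm^2\rho^{2+2d/s}\ge1$. Here $\rho_0$ is the known-mean rate. Direct substitution gives
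$$(nm)^{-(2\alpha+\gamma)/d}\,V^{-(\alpha+\gamma)/d}\le\rho,\quad\text{with equality if }\rho=\rho_1. \tag{3.1}$$
We call the design *sparse* if
$$m\le\rho^{-d/s}, \tag{3.2}$$
so that a smoothing window holds, on average, at most one visit of a subject. This covers fixed $m$ and a polynomial range of growing $m$. When $\rho=\rho_0$, it is the whole range $m\le n^{d/(2s)}$ below the root-$n$ transition.

**Corollary 3.3.** *Under (3.2), take $h\asymp\rho^{1/s}$ with $mh^d\le1$, $\ell_1^{-d}\asymp nmV$ and $\ell_2^{-d}\asymp nm$. Then $\mathcal R_{\rm pt}(\hat C)+\mathcal R_{\rm int}(\hat C)\lesssim\rho$.*

The term $\rho_1$ comes from dependence between visits. An unknown marginal density alone does not produce it.

**Proposition 3.4.** *Drop Assumption 3 and all smoothness requirements in Assumption 4, and suppose instead that $\pi=f\otimes f$. If $m\le n^{d/(2s)}$, both minimax risks are $O(\rho_0)$.*

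Our main result is the matching lower bound, proved in Section 4.4.

**Theorem 3.5.** *Suppose (3.2) holds and $n$ is large.*

*(i) If $\gamma>0$, then $\mathcal R^*_{\rm pt}\gtrsim\rho$. If $\gamma=0$, then $\mathcal R^*_{\rm pt}\gtrsim\rho\,(\log n)^{-5-4\alpha/d}$.*

*(ii) If $m$ is fixed, $s>d/2$ and $\gamma\ge\alpha/2$, then $\mathcal R^*_{\rm int}\gtrsim\rho$.*

*These bounds remain true if $X$ is Gaussian, the errors are $N(0,1)$ and $f\equiv1$.*

**Corollary 3.6.** *Let $m\asymp n^x$ with $0\le x<d/(2s)$. Then $\mathcal R^*_{\rm pt}\lesssim\rho_0$ if and only if*
$$2\alpha+\gamma\ \ge\ \frac{ds}{2s+2d}\cdot\frac{1+2x}{1+x}. \tag{3.3}$$
*Otherwise $\mathcal R^*_{\rm pt}/\rho_0$ grows at least like a positive power of $n$. For fixed $m$ and $s>d/2$, the same holds for $\mathcal R^*_{\rm int}$, for all $\alpha>0$ and $\gamma\ge0$.*

**Remark 3.7.** (i) Whenever $\rho_1>\rho_0$, (3.1) gives $\rho_1\le(nm)^{-2\alpha/d}$. This is polynomially smaller than the squared mean rate $(nm)^{-2\alpha/(2\alpha+d)}$.

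(ii) For fixed $m$ and $\gamma=0$, the exponent of $\rho_1$ tends to $3\alpha/(2\alpha+d)$ as $s\to\infty$. For example, a Lipschitz mean of six variables is estimated at rate $n^{-1/8}$. Squaring gives $n^{-1/4}$, whereas the true cost approaches $n^{-3/8}$.

(iii) A cost arises only if $2\alpha+\gamma<d/2$. On an interval this requires a very rough mean, while in higher dimensions it includes differentiable means. By (3.3), more visits *raise* the smoothness needed to match the known-mean rate.

(iv) We do not determine the logarithmic factor at $\gamma=0$. When (3.3) fails, we also leave open the exact $L^2$ exponent for $\gamma<\alpha/2$, and the rate outside (3.2). The tuning uses $(\alpha,\gamma,s)$.

## 4. Proofs

### 4.1. Proof of Theorem 2.1

Put $w_p=\min(1,\tau_p/\lambda)$. Since $|\Phi_{pq}|\lesssim\min(1,\tau_p\tau_q/\lambda)$, we have
$$\Phi_{pq}^2\lesssim w_pw_q,\qquad\sum_pw_p\lesssim\lambda^{-1/b},\qquad\sum_{p,q}\Phi_{pq}^2\lesssim\lambda^{-1/b}\log(1/\lambda).$$
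The last bound is the hyperbolic count in [4, Appendix C]. By Assumption 2, the filtered version of $C_0$ is within $O(\lambda^{\min(\alpha_1,\nu)})$ of $C_0$.

Fix a subject and condition on $X_i$. The variables $Y_{ij}\psi_p(t_{ij})$ are independent over $j$. They have mean $x_p=\langle X_i,\psi_p\rangle$ and second moment $S_p=\int(X_i^2+\sigma_0^2)\psi_p^2$. Jensen's inequality gives $\mathbb ES_p^2+\mathbb E\|X_i\|_{L^2}^4\lesssim1$. Expanding around $x_p$ and $x_q$, the average $U_{pq}$ over pairs $j\ne k$ that appears in $\hat M_{pq}$ satisfies
$$\mathbb E[U_{pq}^2\mid X_i]\lesssim x_p^2x_q^2+\frac{x_p^2S_q+x_q^2S_p}{m_i}+\frac{S_pS_q}{m_i^2}.$$
Bessel's inequality now gives $\sum_{p,q}\Phi_{pq}^2\operatorname{Var}\hat M_{pq}\lesssim W$.

Put $\mu_p=\langle\mu_0,\psi_p\rangle$ and $Z=\sum_pw_p(\hat\mu_p-\mu_p)^2$. In the same way, $\mathbb EZ\lesssim W$. Moreover,
$$\sum_{p,q}\Phi_{pq}^2(\hat\mu_p\hat\mu_q-\mu_p\mu_q)^2\lesssim\|\mu_0\|_{L^2}^2Z+Z^2 .$$
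Since $\mathbb E\hat M_{pq}-\mu_p\mu_q=\langle C_0,\psi_p\otimes\psi_q\rangle$, the stochastic error has expected norm $O(\sqrt W+W)$. ∎

### 4.2. Proof of Theorem 3.2

Let $f_a=P_{\ell_a}f$ and $\beta_\ell=\mu_0P_\ell f-P_\ell(f\mu_0)$. Averaging over $\mathcal S_a$ turns $R^{(a)}_{ij}$ into $f_a(t_{ij})(Y_{ij}-\mu_0(t_{ij}))+\beta_{\ell_a}(t_{ij})$. The three parts are independent, so
$$G:=\mathbb E\hat G=h^{-2d}\!\int_B\varphi_B\varphi_B^\top\,\pi\,(f_1\otimes f_2),\qquad \mathbb E\hat O=h^{-2d}\!\int_B\varphi_B\,\pi\,\big[C_0\,(f_1\otimes f_2)+\beta_{\ell_1}\otimes\beta_{\ell_2}\big].$$
By Lemma A.1, $G\succeq c'I$ for a constant $c'>0$.

Let $\varphi_B^\top\vartheta$ be the $L^2(B)$ projection of $C_0$, and put $r=C_0-\varphi_B^\top\vartheta$ on $B$. Then $|\vartheta|\lesssim1$, because $|C_0|\le L$. Lemma A.1 also gives
$$|\mathbb E\hat O-G\vartheta|\lesssim h^{-d}\|r\|_{L^2(B)}+\ell_1^{\alpha+\gamma}\ell_2^\alpha .$$

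Put $v^2=V_1V_2/(nm^2h^{2d})$. By Lemma A.2, the event $\|\hat G-G\|_{\rm op}\le c'/2$ fails with probability $O(v^2)$. On this event, $|\hat G^{+}\hat O-\vartheta|\lesssim|\hat O-\hat G\vartheta|$. Off it, the error of $\hat C$ is at most $2L$. Hence, for $z\in B$,
$$\mathbb E|\hat C(z)-C_0(z)|^2\lesssim r(z)^2+h^{-2d}\|r\|_{L^2(B)}^2+\ell_1^{2\alpha+2\gamma}\ell_2^{2\alpha}+v^2 .$$
Piecewise polynomial approximation gives $\|r\|_\infty\lesssim h^s$ on $\mathcal P_{\rm pt}$ and $\|r\|_{L^2(T^2)}\lesssim h^s$ on $\mathcal P_{\rm int}$. Take the supremum or the integral over $z$. ∎

### 4.3. Proofs of Corollary 3.3 and Proposition 3.4

We have
$$\rho^{d/s}\ge\rho_0^{d/s}\ge(nm)^{-d/(s+d)}, \tag{4.1}$$
so $\ell_1,\ell_2=o(h)$. Also $V_1\asymp V$ and $V_2\asymp1$. By the definition of $V$ and (3.1), all three terms in Theorem 3.2 are $O(\rho)$. This proves the corollary.

For the proposition, match each $i\in\mathcal S_0$ with a distinct $i'\in\mathcal S_1$. Replace $\hat f_1$ and $\hat f_2$ by $1$ in $\hat G$, and replace the summand of $\hat O$ by
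$$\varphi_B(t_{ij},t_{ik})Y_{ij}Y_{ik}-\varphi_B(t_{ij},t_{i'k})Y_{ij}Y_{i'k}.$$
Both pairs of locations have density $f\otimes f$, so $\mathbb E\hat O=h^{-2d}\int_B\varphi_B\pi C_0$. The pair count in Lemma A.2 bounds the variances by $O(1/(nm^2h^{2d}))$. Repeat Section 4.2 with $h\asymp\rho_0^{1/s}$. ∎

### 4.4. Proof of Theorem 3.5

If the mean contains a rapid oscillation $u+v$ and the pair density contains $u\otimes v$, the data show a spurious covariance. With a single scale, this is revealed as soon as one visit has a close neighbor in another subject. We add many scales with alternating signs. The spurious covariance then stays hidden unless both visits have close neighbors, or one has an extremely close neighbor.

Condition (3.2) implies $m\le n^{d/(2s)}$. Take $h=c_1\rho^{1/s}$ and $0<\eta\le c_2\rho$, where $c_1,c_2$ are small constants and $c_2$ is chosen last. The errors are $N(0,1)$.

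***Step 1: the covariances.*** Let $\mathcal Z,\mathcal Z'$ be sets of $J$ points each, such that the $2J$ boxes $z+(-4h,7h)^d$ are disjoint subsets of $T$. We require their union $A$ to have volume $w\le1/m$. For part (i), take $J=1$, which (3.2) permits. For part (ii), take $J\asymp h^{-d}$.

Fix $\phi\in C_c^\infty((0,1)^d)$ with $\phi\ge0$ and $\max\phi=1$. Let $\mathbf h=(2h,0,\dots,0)$ and
$$\phi_z(t)=\phi\big((t-z)/h\big)-\phi\big((t-z-\mathbf h)/h\big).$$
For $\theta\in\{\pm1\}^{\mathcal Z\times\mathcal Z'}$, let $X=\mu+\sum_{z\in\mathcal Z\cup\mathcal Z'}\xi_z\phi_z$, where $\xi$ is centered Gaussian with covariance matrix
$$\eta\begin{pmatrix}C_*\sqrt J\,I&-\theta\\-\theta^\top&C_*\sqrt J\,I\end{pmatrix}.$$
Call $\theta$ *admissible* if $\|\theta\|_{\rm op}\le C_*\sqrt J$. The matrix is then positive semidefinite. A random sign matrix has expected norm $O(\sqrt J)$ [13, Section 4.4]. We can therefore fix $C_*\ge1$ so that at least $7/8$ of all $\theta$ are admissible.

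Let $C_\theta$ be the covariance function of $X$. In part (i), $\|C_\theta\|_{C^s}\lesssim\eta h^{-s}$. In part (ii), the matrix has Frobenius norm $O(\eta J)$ and the functions $\phi_z\otimes\phi_{z'}$ have disjoint supports. Hence $\|C_\theta\|_{H^s}\lesssim\eta h^{-s}$, first for integer $s$ and then by interpolation. In both cases the norm is at most $L$ for small $c_2$, and $\eta\sqrt J\to0$.

***Step 2: a baseline design.*** Call a visit *active* if it lies in $A$. Under the law $\mathbb D$, the set of active indices is:

- a given pair, with probability $w^2$;
- a given singleton, with probability $w-(m-1)w^2$;
- empty otherwise.

Given this set, the visits are independent and uniform on $A$ or on $T\setminus A$, as appropriate. Thus a subject has at most two active visits, while any two of its visits are uniform on $T^2$. The density of up to four visits is at most $(1-w)^{-4}\le16$.

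Since at most two visits are active, the law of the data is well defined for every $\theta$, admissible or not.

***Step 3: the case $\rho=\rho_0$.*** Take $\mu=0$, the design $\mathbb D$ and $\eta=c_2\rho$. Let $\mathbb P_\theta$ be the law of the data. Changing one entry of $\theta$ affects a subject with probability $O(m^2h^{2d})$, and then changes one covariance by at most $2\eta$. So $\mathsf H^2\lesssim nm^2h^{2d}\eta^2\lesssim c_2^2$, and
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le1/2\quad\text{whenever $\theta,\theta'$ differ in one entry.} \tag{4.2}$$
Steps 4–6 establish (4.2) when $\rho=\rho_1$.

***Step 4: the mean.*** Fix an integer $q\ge d/\alpha$. Let the $\zeta_{l,k}$ be i.i.d., bounded and symmetric, with the moments of $N(0,1)$ up to order $2q$. Gauss–Hermite quadrature provides such a law. Fix $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{k\in\mathbb Z^d}\chi^2(\cdot-k)=1$.

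Choose $N\ge1$ with $2^N\asymp V$, so that $N\lesssim\log n$. For $0\le l\le N$, set
$$\omega_l=(1+\min(l,N-l))^2,\qquad K_l=Mnm\,2^l\omega_l,\qquad \delta_l=c_0K_l^{-\alpha/d}/\omega_l .$$
Here $c_0$ is a small constant and $M$ is the large constant of Lemma B.3. Consecutive $\delta_l$ have bounded ratios, and $\delta:=\sum_l\delta_l\lesssim(nm)^{-\alpha/d}$. By (4.1), $K_l^{-1/d}<h/4$ for large $n$.

Let $\chi_{l,k}(t)=\chi(K_l^{1/d}t-k)$. For $l\ge1$, define
$$u_l(t)=\sum_k\zeta_{l,k}\big[\chi_{l,k}(t)+\chi_{l,k}(t-\mathbf h)\big].$$
The sum runs over those $k$ for which the support of $\chi_{l,k}$ meets $z+[0,h]^d$ for some $z\in\mathcal Z$. Define $v_l$ in the same way from $\mathcal Z'$, and put $u_0=v_0=0$. These fields are independent and have disjoint supports on the two sides.

For $l\ge1$ and $z\in\mathcal Z$, we use two further properties, which also hold for $v_l$ and $\mathcal Z'$:

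- $u_l(t+\mathbf h)=u_l(t)$ on $z+[0,h]^d$.
- If $\phi_z(t)\ne0$, then $u_l(t)$ is a bounded combination of the $\zeta$'s with a unit coefficient vector. It therefore has standard Gaussian moments up to order $2q$.

Set $\mu=\sum_l\delta_l(u_l+v_l)$, which vanishes outside $A$. Then $\|\mu\|_{C^\alpha}\lesssim c_0\sum_l\omega_l^{-1}\lesssim c_0$, so Assumptions 1 and 3 hold.

***Step 5: the design.*** Let $\mathcal E$ be the set of pairs $e=(l,l')\in\{0,\dots,N\}^2$ with $l+l'\in\{N,N+1\}$. Put $\sigma_e=1$ if $l+l'=N+1$, and $\sigma_e=-1$ otherwise. Regard $e$ as an edge joining $u_l$ to $v_{l'}$. Then $\mathcal E$ is the path
$$u_0-v_N-u_1-v_{N-1}-\cdots-u_N-v_0,$$
with alternating signs.

Put $H_e=\eta/(\delta_l\delta_{l'})$ and $H=\sum_eH_e$. Write $\tanh x=\sum_r\mathsf t_rx^r$. From here on, sums over $r$ run over odd $r\le q$. Define
$$D_\theta(t,t')=\sum_{z\in\mathcal Z,\,z'\in\mathcal Z'}\theta_{zz'}\sum_{e}\sigma_e\sum_r\mathsf t_r\,\big[H_e\phi_z(t)\phi_{z'}(t')\big]^r\,\mathrm{He}_r(u_l(t))\,\mathrm{He}_r(v_{l'}(t')).$$
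Since $r$ is odd, the two bumps of $\phi_z$ make opposite contributions to the integral in $t$. The same holds in $t'$. So $D_\theta$ integrates to zero in each variable.

For $e\in\mathcal E$, we have $\omega_l\asymp\omega_{l'}$,
$$K_lK_{l'}\asymp K_0K_N\omega_l^2,\qquad \max(K_l,K_{l'})\asymp K_N\omega_l2^{-\min(l,N-l)}.$$
Together with the equality in (3.1), this yields
$$\sum_eH_e\max(K_l,K_{l'})^{\gamma/d}\lesssim\frac{\eta\,\Gamma}{\rho},\qquad \Gamma:=\sum_{l=0}^N\omega_l^{2+(2\alpha+\gamma)/d}\,2^{-\gamma\min(l,N-l)/d}. \tag{4.3}$$
Here $\Gamma\lesssim1$ if $\gamma>0$, and $\Gamma\lesssim(\log n)^{5+4\alpha/d}$ if $\gamma=0$.

Take $\eta=c_2\rho/\Gamma$. For small $c_2$ we have $H\le1$. The $j$th derivatives of the term indexed by $e$ are $O(H_e\max(K_l,K_{l'})^{j/d})$. Hence $\|D_\theta\|_{C^\gamma}\lesssim c_2$, and in particular $|D_\theta|\le1/2$.

Let the design have density $1+\sum_{j\ne k}D_\theta(t_j,t_k)$ with respect to $\mathbb D$. At most one term of this sum is nonzero. Because the marginal integrals of $D_\theta$ vanish, this is an exchangeable probability law with
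$$\pi(t,t')=1+D_\theta(t,t')+D_\theta(t',t),\qquad f\equiv1 .$$
Assumption 4 holds for every value of $\zeta$.

***Step 6: indistinguishability.*** Let $\mathbb P_\theta$ be the law of the data averaged over $\zeta$. Put $\bar\eta=\eta$ if $J=1$, and $\bar\eta=\eta+H^2\delta^2$ otherwise. If $\theta,\theta'$ differ in one entry, Lemma B.3 gives
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\tfrac14+C\big(nm^2h^{2d}2^{-N}\bar\eta^2+n^{-1}\big)^{1/2}\le\tfrac14+C'\big(\bar\eta/\rho+n^{-1/2}\big).$$
This proves (4.2) in part (i).

In part (ii), $K_0\asymp n$, $K_N\asymp nV$ and $H\lesssim K_N^{-\gamma/d}(\log n)^C$. Therefore
$$H^2\delta^2/\rho\lesssim(\log n)^{2C}\,\big[(nV)^{\alpha-\gamma}\,n^{-\alpha}\big]^{1/d}. \tag{4.4}$$
Since $V\lesssim n^{1-c}$ for some $c>0$, and $\alpha-\gamma\le\alpha/2$, the right side tends to zero. So (4.2) holds again.

***Step 7: conclusion.*** In part (i), the two covariance functions differ by $2\eta$ at some point. The two-point bound and (4.2) give $\mathcal R^*_{\rm pt}\gtrsim\eta$.

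In part (ii), associate with any estimator $\tilde C$ the signs $\hat\theta_{zz'}=-\operatorname{sign}\langle\tilde C,\phi_z\otimes\phi_{z'}\rangle$. Orthogonality gives
$$\|\tilde C-C_\theta\|_{L^2}^2\gtrsim\eta^2h^{2d}\,\#\{(z,z'):\hat\theta_{zz'}\ne\theta_{zz'}\}.$$
For uniform $\theta$, (4.2) forces each sign to be wrong with probability at least $1/4$. The expected number of errors is thus at least $J^2/4$, of which inadmissible $\theta$ account for at most $J^2/8$. Since $J^2h^{2d}\asymp1$, we obtain $\mathcal R^*_{\rm int}\gtrsim\eta$. ∎

### 4.5. Proof of Corollary 3.6

Condition (3.3) is equivalent to $\rho_1\lesssim\rho_0$. If it holds, then so does (3.2) for large $n$, and Corollary 3.3 applies.

If it fails, let $\gamma^*>\gamma$ give equality in (3.3), and take $\gamma'\in(\gamma,\gamma^*)$. For the smoothness $\gamma'$, we have $\rho_1/\rho_0\asymp n^{c}$ and $V\asymp n^{c(2+2d/s)}$, where $c>0$ and $c\to0$ as $\gamma'\uparrow\gamma^*$. So for $\gamma'$ close to $\gamma^*$, condition (3.2) holds and, for fixed $m$, the right side of (4.4) tends to zero.

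Section 4.4 with $\gamma'$ in place of $\gamma$ now gives the lower bound $n^c\rho_0$ for both risks. Its models have $\|\pi-1\|_{C^{\gamma'}}\lesssim c_2$, so they also satisfy Assumption 4 with $\gamma$. ∎

## Appendix A. Supplementary Results: Upper Bound

**Lemma A.1.** *For small $\ell\le h$, we have $1/(2L)\le P_\ell f\lesssim1$ and $\|\beta_\ell\|_\infty\lesssim\ell^\alpha$. If $\Psi$ is a coordinate of $\varphi_B(\cdot,t')\pi(\cdot,t')$, then $|\int_Q\Psi\beta_\ell|\lesssim h^d\ell^{\alpha+\gamma}$.*

*Proof.* Work on one cube of side $\ell$. Subtracting a constant from $\mu_0$ does not change $\beta_\ell$. We may therefore replace $\mu_0$ by a function $\tilde\mu$ with $|\tilde\mu|\lesssim\ell^{\alpha\wedge1}$. This settles the case $\alpha\le1$, $\gamma=0$, where $P_\ell f$ is an average of $f$.

Otherwise $\gamma_1=\max(\gamma,\alpha-1)>0$ and $\|f\|_{C^{\gamma_1}}\lesssim1$. Write $P^\perp=I-P_\ell$. Let $(F,\kappa)$ be $(f,\gamma_1)$ or $(\Psi,\gamma)$. Taylor expansion of $f$, $\pi$ and $\mu_0$ gives bounded polynomials $F_*,\mu_*$ with
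$$|F-F_*|\lesssim\ell^\kappa,\qquad |\tilde\mu-\mu_*|\lesssim\ell^\alpha,\qquad P^\perp F_*=P^\perp(F_*\mu_*)=0 .$$
Since $F\tilde\mu-F_*\mu_*=F_*(\tilde\mu-\mu_*)+(F-F_*)\tilde\mu$, we obtain
$$|P^\perp F|\lesssim\ell^\kappa,\qquad |P^\perp(F\tilde\mu)|\lesssim\ell^\alpha+\ell^{\kappa+(\alpha\wedge1)} .$$
The first bound gives the claim on $P_\ell f$. The other claims follow from the identities
$$\beta_\ell=P^\perp(f\tilde\mu)-\tilde\mu P^\perp f,\qquad \langle\Psi,\beta_\ell\rangle=\langle P^\perp\Psi,P^\perp(f\tilde\mu)\rangle-\langle P^\perp(\Psi\tilde\mu),P^\perp f\rangle,$$
because $\gamma_1\ge\gamma$ and $\gamma_1+(\alpha\wedge1)\ge\alpha$. Sum over the cubes in $Q$. ∎

**Lemma A.2.** *Under the conditions of Theorem 3.2, every entry of $\hat O$ and $\hat G$ has variance $O(V_1V_2/(nm^2h^{2d}))$.*

*Proof.* The kernel bound and $\pi\le L$ give $\mathbb E\hat f_a(t)^2+\mathbb E\hat y_a(t)^2\lesssim V_a$. By independence of the three parts and Assumption 1,
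$$\mathbb E\big[(R^{(1)}_{ij}R^{(2)}_{ik})^2\mid\mathbf t_i\big]\lesssim V_1V_2\qquad(j\ne k).$$
Let $n_B$ count the pairs $j\ne k$ of a subject with $(t_{ij},t_{ik})\in B$. Assumption 4 gives
$$\mathbb En_B^2\lesssim\sum_{p=2}^4(mh^d)^p\lesssim m^2h^{2d}.$$
By Cauchy–Schwarz, the expected conditional variance of $\hat O$ given $\mathcal S_1,\mathcal S_2$ obeys the stated bound.

The conditional mean has the form $n^{-2}\sum_{i\in\mathcal S_1,\,i'\in\mathcal S_2}\Xi_{ii'}$, where $\Xi_{ii'}$ depends only on subjects $i$ and $i'$. Since $\int|P_\ell(t,t')|\,dt\lesssim1$,
$$|\Xi_{ii'}|\lesssim\Xi_i\,\Xi_{i'},\qquad \Xi_i:=\frac1{mh^d}\sum_j\mathbf 1\{t_{ij}\in Q\cup Q'\}(1+|Y_{ij}|),\qquad \mathbb E\,\Xi_i^2\lesssim\frac1{mh^d}.$$
Terms with no common index are independent, so the conditional mean has variance $O(1/(nm^2h^{2d}))$. The same argument applies to $\hat G$. ∎

## Appendix B. Supplementary Results: Lower Bound

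We use the construction of Steps 1, 2, 4 and 5, and first fix the design points. Responses at inactive visits are pure noise and are discarded.

Call subject $i$ *paired* if it has visits $x_i,x_i'$ with $s_i:=\phi_z(x_i)\phi_{z'}(x_i')\ne0$ for some $z\in\mathcal Z$ and $z'\in\mathcal Z'$. In that case put $\theta_i=\theta_{zz'}$ and $\kappa_i=\eta s_i$, and write $D_\theta(x_i,x_i')=\theta_iD_i$.

Let $p_{i,\kappa}$ be the Gaussian density of its two responses given $\zeta$, with their covariance set equal to $\kappa$. Define
$$\bar p_i=\tfrac12(p_{i,\kappa_i}+p_{i,-\kappa_i}),\qquad \tilde p_i=\tfrac12(p_{i,\kappa_i}-p_{i,-\kappa_i}).$$
The likelihood of the subject, relative to $\mathbb D\otimes$Lebesgue, is
$$(1+\theta_iD_i)(\bar p_i-\theta_i\tilde p_i)=\Lambda_i+\theta_i\Delta_i,\qquad \Lambda_i=\bar p_i-D_i\tilde p_i,\quad \Delta_i=D_i\bar p_i-\tilde p_i .$$
An unpaired subject has a Gaussian likelihood $\Lambda_i=\bar p_i$ that does not involve $\theta$.

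For a function $F$ of the responses $y$ of $k$ subjects, write $F=O_*(a)$ if
$$|F(y)|\le C^ka\,e^{-2|y|^2/5},$$
with $C$ independent of $M$, $N$ and the design. All our Gaussian densities have bounded means and covariance matrices $I+o(1)$. For large $n$, they are at least $ce^{-3|y|^2/5}$, and their derivatives of any fixed order in the means are $O_*(1)$.

Let $\partial,\partial'$ denote differentiation in the means at $x_i,x_i'$. The Gaussian identity $\partial_\kappa p_{i,\kappa}=\partial\partial'p_{i,\kappa}$ gives
$$\Lambda_i=\bar p_i+O_*(\eta). \tag{B.1}$$

**Lemma B.1.** *We have $\Delta_i=\sum_{e\in\mathcal E}\Delta_{i,e}+O_*(\delta^{q+1})$, where*
$$\Delta_{i,e}=\sigma_e\sum_r\mathsf t_r(H_es_i)^r\,\big[\mathrm{He}_r(u_l(x_i))-\delta_l^r\partial^r\big]\big[\mathrm{He}_r(v_{l'}(x_i'))-\delta_{l'}^r\partial'^r\big]\,\bar p_i=O_*(H_e).$$

*Proof.* As Taylor series in $\kappa_i$, the functions $\bar p_i$ and $\tilde p_i$ are $\cosh(\kappa_i\partial\partial')p_{i,0}$ and $\sinh(\kappa_i\partial\partial')p_{i,0}$. Since $\sinh=\tanh\cdot\cosh$, Taylor's theorem gives
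$$\tilde p_i=\sum_r\mathsf t_r\kappa_i^r\,\partial^r\partial'^r\bar p_i+O_*(\eta^{q+1}),$$
and $\eta\le H\delta^2\le\delta$.

For each $r$, put $U_l=\mathrm{He}_r(u_l(x_i))/\delta_l^r$ and $U'_l=\mathrm{He}_r(v_l(x_i'))/\delta_l^r$. Then $D_i=\sum_r\mathsf t_r\kappa_i^r\sum_e\sigma_eU_lU'_{l'}$.

The signs at each interior vertex of the path sum to zero. At the two end vertices, $U_0=U_0'=0$, because $r$ is odd. Also $\sum_e\sigma_e=-1$. Hence
$$\sum_e\sigma_eU_lU'_{l'}-\partial^r\partial'^r=\sum_e\sigma_e(U_l-\partial^r)(U'_{l'}-\partial'^r).$$
Apply both sides to $\bar p_i$, multiply by $\mathsf t_r\kappa_i^r$ and sum over $r$. ∎

Call two points *$l$-close* if $|t-t'-\iota\mathbf h|_\infty\le2K_l^{-1/d}$ for some $\iota\in\{-1,0,1\}$. Points that are not $l$-close involve disjoint sets of the variables $\zeta_{l,k}$. Since $K_l\ge K_0$, $l$-close points are $0$-close.

Join two subjects if they have $0$-close active visits. The density of $\mathbb P_\theta$ is a product, over the connected components $\mathcal C$ of this graph, of the factors
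$$\mathcal L^\theta_{\mathcal C}=\mathbb E_\zeta\prod_{i\in\mathcal C}(\Lambda_i+\theta_i\Delta_i),$$
with $\Delta_i=0$ for unpaired subjects. We need three more definitions.

- A paired subject is *tied at $(l,l')$* if $x_i$ is $l$-close, and $x_i'$ is $l'$-close, to active visits of other subjects. A requirement at level $0$ is regarded as always met. Let $b_i$ be the number of $e\in\mathcal E$ at which $i$ is tied.
- A nonempty set $S$ of paired subjects is *closed* if, for each $i\in S$, both $x_i$ and $x_i'$ are $0$-close to active visits of other members of $S$. Let $\Omega$ be the event that no closed set exists.
- Given $\theta,\theta'$ differing in one entry, let $\mathcal I$ be the set of paired subjects governed by that entry.

**Lemma B.2.** *On $\Omega$, each $\mathcal L^\theta_{\mathcal C}$ is a probability density in the responses, and*
$$\mathcal L^\theta_{\mathcal C}-\mathcal L^{\theta'}_{\mathcal C}=O_*\Big(\bar\eta\sum_{i\in\mathcal C\cap\mathcal I}b_i+\delta^{q+1}\Big).$$

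*Proof.* On $\Omega$, every nonempty set $S$ of paired subjects has a visit that shares no $\zeta$ with the other visits in $S$. An odd Hermite polynomial of a field at that visit has mean zero. So, for any odd orders $r_i$ and any levels,
$$\mathbb E_\zeta\prod_{i\in S}\mathrm{He}_{r_i}(u_{l_i}(x_i))\,\mathrm{He}_{r_i}(v_{l_i'}(x_i'))=0 . \tag{B.2}$$
It follows that $\int\mathcal L^\theta_{\mathcal C}=\mathbb E_\zeta\prod_{i\text{ paired}}(1+\theta_iD_i)=1$.

Now expand the product defining $\mathcal L^\theta_{\mathcal C}$ and apply Lemma B.1. Up to $O_*(\delta^{q+1})$, the difference $\mathcal L^\theta_{\mathcal C}-\mathcal L^{\theta'}_{\mathcal C}$ is a sum, with coefficients $\pm2$, of terms
$$\mathcal T=\mathbb E_\zeta\prod_{i\in S}\Delta_{i,e_i}\prod_{i\in\mathcal C\setminus S}\Lambda_i .$$
Here $|S\cap\mathcal I|$ is odd and $(e_i)\in\mathcal E^S$. There are at most $2^{|\mathcal C|}$ sets $S$, so we may fix one. Put $\Pi=\prod_{i\in S}H_{e_i}$. Summing $\Pi$ over all $(e_i)$ gives $H^{|S|}\le1$.

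***Case 1: some $i\in S$ is not tied at $e_i=(l,l')$.*** Say $l\ge1$ and $x_i$ is not $l$-close to an active visit of any other subject. Then the $\zeta$'s in $u_l(x_i)$ enter only the factor $\Delta_{i,e_i}$, and only through $u_l(x_i)$. Integrating them first, Lemma C.1 gives $\mathcal T=O_*(\delta^{q+1}\Pi)$. These terms sum to $O_*(\delta^{q+1})$.

The remaining terms exist only if $\sum_{i\in\mathcal C\cap\mathcal I}b_i\ge1$. In them, we replace each $\Lambda_i$ by $\bar p_i$. By (B.1), the total error is $O_*(\eta)$. Call the resulting term $\mathcal T'$.

Regard the amplitudes $\delta_l$ of $u_l$ and of $v_l$ as separate variables $a_l,a_l'\in[-\delta_l,\delta_l]$. We do this both in $\mu$ and in the brackets of Lemma B.1, keeping the $H_e$ fixed. The law of $u_l$ is symmetric and every $r$ is odd. So changing the sign of $a_l$ multiplies $\mathcal T'$ by $(-1)^{\deg u_l}$, where the degree counts the edges $e_i$ with multiplicity. The same holds for $a_l'$ and $v_l$.

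***Case 2: all $i\in S$ are tied, and $S\subseteq\mathcal I$.*** Now $|S|$ is odd. The edges of odd multiplicity form vertex-disjoint subpaths of $\mathcal E$, and their total number is odd. One of these subpaths therefore has odd length. Its endpoints are some $u_k$ and some $v_{k'}$, and both have odd degree.

Thus $\mathcal T'$ is odd in each of $a_k$ and $a'_{k'}$. Its mixed derivative in these two variables is $O_*(\Pi)$, so $\mathcal T'=O_*(\delta_k\delta_{k'}\Pi)$.

Take an edge $e_j=(l,l')$ on this subpath. Since $|k-l|,|k'-l'|\le|\mathcal C|$, we have
$$\delta_k\delta_{k'}H_{e_j}\le C^{|\mathcal C|}\delta_l\delta_{l'}H_{e_j}=C^{|\mathcal C|}\eta .$$
Hence $\mathcal T'=O_*(\eta\prod_{i\ne j}H_{e_i})$ for some $j\in S$. Sum over $j$, over the $b_j$ possible edges $e_j$, and over the other edges. The total is $O_*(\eta\sum_{j\in S}b_j)$.

***Case 3: all $i\in S$ are tied, and $S\not\subseteq\mathcal I$.*** This requires $J>1$ and $|S|\ge2$. Set $a_l=a_l'=x\delta_l$ for all $l$. The total degree $2|S|$ is even, so $\mathcal T'$ is even in $x$. It vanishes at $x=0$ by (B.2), and its second derivative is $O_*(\delta^2\Pi)$. These terms sum to $O_*(H^2\delta^2)$. ∎

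**Lemma B.3.** *If $M$ is a large enough constant and $\theta,\theta'$ differ in one entry, then*
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\tfrac14+C\big(nm^2h^{2d}2^{-N}\bar\eta^2+n^{-1}\big)^{1/2}.$$

*Proof.* By Lemma B.2, both design marginals coincide with $\mathbb D^n$ on $\Omega$. Also $\mathcal L^\theta_{\mathcal C}\ge c^{|\mathcal C|}e^{-3|y|^2/5}$. Apply $\mathsf H^2\le\int(\mathcal L^\theta_{\mathcal C}-\mathcal L^{\theta'}_{\mathcal C})^2/\mathcal L^\theta_{\mathcal C}$ to each component, then use subadditivity and Cauchy–Schwarz. This gives
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\mathbb D^n(\Omega^c)+\Big(\sum_{i=1}^n\mathbb E\Big[C_1^{|\mathcal C(i)|}\big(\bar\eta^2b_i^2\mathbf 1_{i\in\mathcal I}+\delta^{2q+2}\big)\Big]\Big)^{1/2}. \tag{B.3}$$
Here $\mathcal C(i)$ is the component of $i$, the constant $C_1\ge1$ does not depend on $M$, and expectations are under $\mathbb D^n$.

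*Component sizes.* The points $l$-close to a given point have volume $O(1/K_l)$. A subject is therefore joined to a given subject with conditional probability $O(m/K_0)=O(1/(Mn))$.

Condition on the visits of at most three subjects, and merge them into one root. By Cayley's formula, the expected number of sets of $k$ further subjects that form a connected graph with the root is at most
$$\binom nk(k+1)^{k-1}\Big(\frac{C}{Mn}\Big)^k\le\Big(\frac{C_2}{M}\Big)^k. \tag{B.4}$$
For $M\ge2C_1C_2$, the conditional expectation of $C_1^{|\mathcal C(i)|}$ is therefore bounded for each $i$ in the root. Since $\delta^q\lesssim1/n$, the terms $\delta^{2q+2}$ in (B.3) sum to $O(1/n)$.

*Closed sets.* If a closed set exists, then a connected one exists, say of size $k+2$. Remove a leaf of a spanning tree. The removed subject has two visits that are $0$-close to the $2(k+1)$ remaining ones. Pairs of visits are uniform under $\mathbb D$, so (B.4) gives
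$$\mathbb D^n(\Omega^c)\le\sum_{k\ge0}n\Big(\frac{C_2}M\Big)^k\cdot n\Big(\frac{C(k+1)}{Mn}\Big)^2\le\frac14$$
for large $M$. Fix such an $M$.

*Ties.* Suppose $i$ is tied at the edges $(l,l')$ and $(k,k')$, with $k\ge l$. Then it is tied at $(k,l')$, and $k+l'\ge N$. Each vertex of the path meets at most two edges, so
$$b_i^2\le8\sum_{l+l'\ge N}\mathbf 1\{i\text{ is tied at }(l,l')\}.$$

We have $\mathbb D^n(i\in\mathcal I)\lesssim m^2h^{2d}$. A tie at $(l,l')$ is witnessed by at most two visits of other subjects. These visits are distinct, because $|x_i-x_i'|_\infty\ge8h$. They are therefore independent and uniform, even if they belong to one subject.

Take a union bound over the witnesses, and apply (B.4) with $i$ and the witnessing subjects as the root. This gives
$$\mathbb E\big[C_1^{|\mathcal C(i)|}\mathbf 1\{i\in\mathcal I,\ i\text{ is tied at }(l,l')\}\big]\lesssim m^2h^{2d}\,\frac{nm}{K_l}\,\frac{nm}{K_{l'}} .$$
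The bound also holds when a level is $0$, since $nm/K_0=1/M$ is a constant. Finally,
$$\sum_{l+l'\ge N}\frac{(nm)^2}{K_lK_{l'}}\lesssim2^{-N}\sum_l\omega_l^{-1}\lesssim2^{-N}.$$
Substituting these bounds in (B.3) completes the proof. ∎

## Appendix C. Technical Results

**Lemma C.1.** *Let $|U|\le C_U$ have the moments of $N(0,1)$ up to order $2q$. For $F\in C^{q+1}(\mathbb R)$ with continuous derivatives up to order $q+1$, $r\le q$ and $0<a\le1$,*
$$\big|\mathbb E\big[\mathrm{He}_r(U)F(aU)-a^rF^{(r)}(aU)\big]\big|\lesssim a^{q+1}\sup_{|x|\le aC_U}|F^{(q+1)}(x)| .$$

*Proof.* If $F$ is a polynomial of degree at most $q$, the expectation equals its Gaussian value. That value is zero by Gaussian integration by parts. For general $F$, subtract the Taylor polynomial of degree $q$ at $0$, and bound the remainder and its $r$th derivative. ∎
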